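\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\nrm}[2]{\left\|#1\right\|_{(#2)}}

\title{Near Instance-Optimal Fair Selection with Noisy Protected Attributes under I.I.D.\ Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When protected attributes are known only through probabilities, existing algorithms for fair selection and ranking miss the desired group counts by roughly $\sqrt{k}$ after $k$ selections. This is unavoidable in the worst case. It can be far from the best possible for a given population, especially if the selector later learns something about the people it selected.

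We determine the best tradeoff between utility and fairness, up to logarithmic factors in the violation, on \emph{every} instance of the following online problem. In each round a slate of items is drawn independently from a known finite distribution, and one item is selected. Each item lies in one of $p$ disjoint groups with known probabilities. The group of a selected item may be revealed at once, late, partially, or never. Every prefix of the selection should contain the groups in prescribed proportions.

Given a tolerance $V\ge1$, our polynomial-time algorithm matches, up to an additive $\delta$, the total expected utility of every adaptive policy whose root-mean-square violation is at most $V$ for every group and prefix. Its own violation exceeds $V$ by a factor polylogarithmic in $V$, $1/\delta$, the size of the distribution, the inverse proportions, and the feedback delay. This factor does not depend on the number of rounds. The proof shows that any adaptive policy can be replaced by one that responds linearly to past noise.
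\end{abstract}

\section{Introduction}\label{sec:intro}

Employers fill vacancies one after another, and platforms fill a feed one position at a time. In such settings one wants a selection of high utility in which each protected group has its due share at all times. The protected attributes, however, are often unavailable when the decision is made, and the selector has only probabilities inferred from proxies such as names or locations.

Mehrotra and Celis~\cite{MC21} studied subset selection with such probabilities. They impose the fairness constraints on the \emph{expected} group counts and rely on concentration, which gives a violation of order $\sqrt{n\log p}$ when $n$ items are selected from $p$ groups. They left open the online setting, and the problem of meeting the constraints at many positions. Mehrotra and Vishnoi~\cite{MV22} addressed the second problem. They obtained a violation of $\widetilde O(\sqrt k)$ in the top $k$ positions and showed that this is tight in the worst case.

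A worst-case bound does not tell a selector what is possible with the proxies and data that it has. Suppose there are two groups, and each round offers two candidates who belong to the first group with probabilities $0.6$ and $0.4$. If nothing more is ever learned, every rule misses equal representation by about $\sqrt k$ after $k$ rounds. But demographic data that is withheld before a decision is often collected after it. The selector can then pick the candidate who leans toward the lagging group, and the violation stays bounded in expectation, even though the proxy is weak.

With many groups there is no such obvious rule. The proxies may separate some groups and confuse others. Correcting one count may disturb several more, the right candidate may not be on offer, and corrections may cost utility. The optimal policy solves a partially observed control problem whose number of states is exponential in $p$. So we ask:

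\begin{quote}
\emph{For a given population, noise, and feedback, how fair can a selection of a given utility be, and can an efficient algorithm come close to this limit?}
\end{quote}

\subsection{Our contributions}

We answer this question up to logarithmic factors in the following setting: arrivals are i.i.d.\ from a known finite distribution, the groups are disjoint, and proportional targets are imposed on every prefix. The number of groups, the noise probabilities, and the form of the feedback on each item are arbitrary. The case of no feedback is included.

We formulate a convex ``denoised'' program and prove that it is a relaxation of \emph{all} adaptive policies with a given root-mean-square violation (Lemma~\ref{lem:relax}). We then turn any solution of the program into a policy with essentially the same utility and a polylogarithmically larger violation (Lemma~\ref{lem:policy}). Together these give an efficient algorithm that is nearly optimal on every instance (Theorem~\ref{thm:main}). The loss is independent of the number of rounds. Thus, for a bounded feedback delay, the algorithm keeps the violation bounded whenever some policy does.

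Since the program is a relaxation, it also gives lower bounds. As an illustration, we find the optimal violation under randomized response, up to logarithmic factors, as a function of the strength of the proxy, the reporting delay, and the reporting rate (Corollary~\ref{cor:rr}).

\subsection{Related work}

\paragraph{Selection and ranking with noise.}
The closest works are~\cite{MC21,MV22}, whose noise model we use. They treat an arbitrary offline pool and overlapping groups, which we do not. Their selections are made without feedback, and their violation bounds are worst-case. Ghosh, Dutt, and Wilson~\cite{GDW21} document the harm of ignoring the noise.

\paragraph{Online selection.}
Online selection with observed attributes is studied in~\cite{SYJ18,DALU21}. Molina et al.~\cite{MGLP23} consider unobserved attributes and obtain $O(\sqrt n)$ regret for utility minus a fairness penalty. General methods for online stochastic constraints either give errors of order $\sqrt n$~\cite{AD15}, or give constant errors under a slackness assumption~\cite{Nee10}. To our knowledge, none of these bounds is within polylogarithmic factors of the optimal policy on every instance.

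\paragraph{Balanced allocation and discrepancy.}
Without noise or utilities, and with slates of size two, our problem is graphical balanced allocation~\cite{PTW15}: groups are vertices and slates are edges. Bansal and Feldheim~\cite{BF22} gave a strategy that is within a polylogarithmic factor of optimal on every regular graph, with an explicit bound in terms of edge connectivity. This is the closest instance-optimal result we know. Theorem~\ref{thm:main} gives a guarantee of this kind for arbitrary weighted hypergraphs, and also allows noise, delays, and utilities. Online vector balancing~\cite{BJMSS21,ALS21} assumes that each vector is seen before it is signed; see~\cite{BN26} for a survey of discrepancy. Our program plays a role like that of the factorization norm for hereditary discrepancy~\cite{MNT20}.

\paragraph{Linear policies.}
Policies that are affine in past disturbances are classical in robust optimization and control~\cite{BGGN04,GKM06}. In two-stage robust problems they can lose a polynomial factor~\cite{BG12}, and they lose a logarithmic factor for budgeted uncertainty~\cite{EG21}. Our extraction of a linear policy from an arbitrary one adapts the level-1 inequality of Boolean analysis~\cite{OD14} and the idea of the Rademacher projection~\cite{Pis82}. The new difficulty is that the policy controls the distribution of the noise on which it is projected.

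\section{Model}\label{sec:model}

We write $[n]=\{1,\dots,n\}$, $\Delta^p$ for the set of probability vectors in $\R^p$, $e_\ell$ for the $\ell$-th basis vector, and $\one$ for the all-ones vector. For a vector $a$ and a set $C$, let $a(C)=\sum_{\ell\in C}a_\ell$. The $i$-th row of a matrix $W$ is $W_i$.

\subsection{Selection problem and noise model}

\paragraph{Selection problem.}
There are $p\ge2$ groups and $m$ \emph{types} of items. Type $i$ has a utility $w_i\in[0,1]$ and a probability vector $q_i\in\Delta^p$. Let $Q$ be the $p\times m$ matrix with columns $q_i$. The types are partitioned into nonempty \emph{slates} $A_1,A_2,\dots$, and slate $A_r$ has a known probability $\pi_r>0$. A kind of item that occurs in several slates is listed once in each.

In each round $k\in[n]$, a slate is drawn independently from $\pi$. The selector sees it and irrevocably selects one type $i_k$ from it. Given the past, the distribution of $i_k$ therefore lies in
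\[
P=\{x\in\R^m_{\ge0}: x(A_r)=\pi_r\text{ for all }r\}.
\]

\begin{definition}[\bf Noise and feedback]\label{def:noise}
Fix an integer $d\ge1$. The item selected in round $s$ has a \emph{record} $(z_s,\sigma_{s,1},\dots,\sigma_{s,d})$, drawn afresh from a known distribution that depends only on its type $i_s$. Its group $z_s\in[p]$ has distribution $q_{i_s}$. The signal $\sigma_{s,\tau}$ is shown to the selector at the start of round $s+\tau$. The selector sees nothing else of the record.
\end{definition}

Let $q_s^{(\tau)}\in\Delta^p$ be the distribution of $z_s$ given $i_s$ and the first $\min(\tau,d)$ signals. In particular, $q_s^{(0)}=q_{i_s}$. Define
\[
v_{i\ell}(\tau)=\E\big[q^{(\tau)}_{s\ell}(1-q^{(\tau)}_{s\ell})\,\big|\,i_s=i\big]
\qquad\text{and}\qquad
c_{i\ell}=\sum_{\tau=0}^{n-1}v_{i\ell}(\tau).
\]
Our algorithm uses the feedback model only through the numbers $c_{i\ell}$, which are part of its input, and the vectors $q_s^{(\tau)}$, which it receives as the signals arrive.

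\paragraph{Discussion of the model.}
Uninformative signals give the noise model of~\cite{MC21}, with $c_{i\ell}=nq_{i\ell}(1-q_{i\ell})$. If groups are revealed after $d\le n$ rounds, then $c_{i\ell}=dq_{i\ell}(1-q_{i\ell})$. Voluntary or noisy self-reports are also covered. A single slate models ranking from a pool with an ample supply of each type. To model candidates who are accepted or rejected on arrival, add a group called ``nobody selected'', and put in each slate a type of utility $0$ that surely belongs to it.

\subsection{Target problem}

We are given target proportions $t\in\Delta^p$ with all $t_\ell>0$. The \emph{violation} after $k$ rounds is the vector
\[
X_k=\sum\nolimits_{s\le k}e_{z_s}-kt,
\]
which is measured on the true groups. A \emph{policy} is any randomized rule that selects using what it has seen so far. Its running time is not restricted.

\begin{definition}[\bf Fair policies]
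Given tolerances $V=(V_1,\dots,V_p)$ with all $V_\ell\ge1$, a policy is \emph{$V$-fair} if $\E[X_{k\ell}^2]\le V_\ell^2$ for all $k\in[n]$ and $\ell\in[p]$.
\end{definition}

The target problem is
\begin{equation}\tag{Target}
\OPT(V)=\sup\Big\{\E\sum\nolimits_{k\le n}w_{i_k}\ :\ \text{the policy is $V$-fair}\Big\}.
\end{equation}

The benchmark has the same information as the algorithm. A selector who sees the true groups in advance cannot be matched. For example, let a single slate contain many types with $w_i=1$ and $q_i=(0.9,0.1)$, and one type with $w_i=0$ and $q_i=(0,1)$. Equal representation limits every policy to a utility of about $5/9$ per round, whereas seeing the groups gives nearly $1$.

\subsection{Denoised problem}

Fix $V$ and $\delta\in(0,1)$. Let $T^\star$ be the smallest power of two that is at least $10^4\sum_\ell V_\ell^2/t_\ell$. Let $2^J$ be the largest power of two that is at most $\min(n,T^\star)$, and set
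\begin{equation}\label{eq:L}
\Lambda=\frac{m\,d\,T^\star}{\delta},\qquad L=\lceil100\ln\Lambda\rceil .
\end{equation}
Note that $\Lambda\ge T^\star\ge10^4p^2$, that $1000\le L\le\Lambda$, and that $J\le L/50$. Let
\[
\Theta=\{\theta\in\Delta^p:|\theta_\ell-t_\ell|\le 2V_\ell/n\text{ for all }\ell\}.
\]
For $T\ge1$, define a norm on $\R^p$ by
\[
\nrm{a}{T}=\max\Big\{\|a\|_\infty,\ \max_{\theta\in\Theta}\Big(T\sum\nolimits_\ell\theta_\ell a_\ell^2\Big)^{1/2}\Big\}.
\]
It bounds the typical size of $\langle a,\xi\rangle$ when $\xi$ is the noise in the group counts accumulated over $T$ rounds.

The variables of our program are a vector $x\in\R^m$ and matrices $W^0,\dots,W^J\in\R^{m\times p}$:
\begin{align}
\max\quad & n\,w^\top x \tag{Denoised}\label{prog}\\
\text{s.t.}\quad & x\in P,\qquad Qx\in\Theta,\label{eq:mean}\\
&\textstyle\sum_i x_ic_{i\ell}\le3V_\ell^2 &&\forall\,\ell,\label{eq:hidden}\\
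&\textstyle\sum_{i\in A_r}W^j_i=\pi_r\one^\top &&\forall\,j,r,\label{eq:slate}\\
&\nrm{W^j_i}{2^j}\le20L\cdot2^jx_i &&\forall\,j,i,\label{eq:cap}\\
&\nrm{(I-QW^j)_\ell}{2^j}\le25V_\ell &&\forall\,j,\ell.\label{eq:res}
\end{align}
This is a convex program. Here $x_i$ is the frequency of type $i$, and~\eqref{eq:mean} is the constraint on expected counts from~\cite{MC21}. Constraint~\eqref{eq:hidden} limits the noise that has not yet been observed.

The other constraints concern noise that has been observed. If $2^j$ rounds produce the noise $\xi$, then $W^j\xi$ says how many selections of each type to remove or add in response. By~\eqref{eq:slate}, this only moves selections within slates. By~\eqref{eq:cap}, it moves not many more selections than those rounds contain. By~\eqref{eq:res}, it cancels the noise up to the tolerance.

\section{Theoretical results}\label{sec:results}

\begin{theorem}[\bf A near instance-optimal algorithm]\label{thm:main}
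There is an absolute constant $C$ with the following property. Consider any instance of the model in Section~\ref{sec:model}, any $\delta\in(0,1)$, and any tolerances $V_\ell\ge1$ for which a $V$-fair policy exists. Let $L=O\big(\log\big(\frac{md}{\delta}\sum_\ell V_\ell^2/t_\ell\big)\big)$ be as in~\eqref{eq:L}. Then Algorithm~1
\begin{enumerate}[itemsep=0pt]
\item has total expected utility at least $\OPT(V)-\delta$,
\item is $(CL^{5/2}V)$-fair, and
\item for each $k\in[n]$, satisfies $|X_{k\ell}|\le CL^3V_\ell$ for all $\ell\in[p]$ with probability at least $1-\delta$.
\end{enumerate}
Its preprocessing takes time polynomial in the bit complexity of $(n,d,\pi,w,Q,c,t,V,\delta)$. Each round takes $O(mpL+dp)$ arithmetic operations.
\end{theorem}

\begin{remark}[\bf All prefixes at once]
Replacing $\delta$ by $\delta/n$ makes the third claim hold for all $k$ simultaneously, and adds $O(\log n)$ to $L$. Some dependence on $n$ is then necessary. In the two-candidate example of Section~\ref{sec:intro}, a constant tolerance is achievable with immediate feedback. Yet under any policy, with high probability, some $\Omega(\log n)$ consecutive selections fall in the same group.
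\end{remark}

To state the algorithm, for $u\in\R^m$ supported on the support of $x$, let $|u|_x=\max_{i:x_i>0}|u_i|/x_i$.

\medskip
\noindent\fbox{\begin{minipage}{0.97\linewidth}
\textbf{Algorithm 1}

\emph{Preprocessing.}
\begin{enumerate}[itemsep=0pt,topsep=2pt]
\item Find a feasible solution $(x,W^0,\dots,W^J)$ of Program~\ref{prog} whose value is within $\delta/2$ of optimal.
\item If $2^J=T^\star$, replace $W^J$ by $W^J(QW^J)^{-1}$.
\item Let $\kappa=(1280L^2)^2$. Set $G(0)=x\one^\top$ and $G(\kappa2^j)=W^j$ for $0\le j\le J$. Interpolate $G$ linearly between these points, and set $G(h)=W^J$ for $h>\kappa2^J$. Set $b_0=0$.
\end{enumerate}
\emph{In round $k=1,\dots,n$:}
\begin{enumerate}[itemsep=0pt,topsep=2pt,start=4]
\item Compute the correction $u_k=-\sum_{s<k}\big(G(k-s)-G(k-s-1)\big)\zeta_s$.
\item Let $y=b_{k-1}+u_k$. Set $x^k=x+y/\max(1,|y|_x)$, and keep the backlog $b_k=y-(x^k-x)$.
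\item On seeing slate $A_r$, select $i\in A_r$ with probability $x^k_i/\pi_r$.
\item Compute the surprise $\zeta_k=(q_{i_k}-Qx^k)+\sum_{s<k}\big(q_s^{(k-s)}-q_s^{(k-s-1)}\big)$.
\end{enumerate}
\end{minipage}}
\medskip

The next result evaluates the optimal violation in a standard noise model.

\begin{corollary}[\bf Randomized response]\label{cor:rr}
Let $t=\one/p$ and $n\ge\max(p,d)$. Consider a single slate of $p$ types with $q_i=\beta e_i+(1-\beta)\one/p$, where $0<\beta\le1/2$. Each selected item independently reports its group after $d$ rounds with probability $\gamma$, and otherwise never reports it. Let
\[
V_0=1+\sqrt{\frac{\gamma d+(1-\gamma)n}{p}}+\min\Big\{\frac1\beta,\sqrt{\frac np}\Big\}.
\]
The least $V\ge1$ for which a $(V,\dots,V)$-fair policy exists is $\Omega(V_0/\log(pdV_0))$ and $O(V_0\log^{5/2}(pdV_0))$.
\end{corollary}

Thus complete reporting removes the dependence on $n$, however weak the proxy is. If a constant fraction of the items never report, the $\sqrt{n/p}$ rate remains.

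\subsection{Proof overview}

Theorem~\ref{thm:main} follows from two lemmas. Together they show that the value of Program~\ref{prog} lies between $\OPT(V)$ and $\OPT(CL^{5/2}V)+\delta$.

\begin{lemma}[\bf The program is a relaxation]\label{lem:relax}
For every $V$-fair policy, Program~\ref{prog} has a feasible solution whose value is the expected utility of the policy. This solution satisfies $|(Qx-t)_\ell|\le V_\ell/n$ for all $\ell$. It also satisfies~\eqref{eq:hidden}, \eqref{eq:cap}, and~\eqref{eq:res} with the constants $3,20,25$ replaced by $2,14,24$.
\end{lemma}

Over a window of $T$ rounds, a fair policy must cancel most of the noise by changing how often it selects each type. We correlate these changes with the noise, and take the correlations as the matrix $W$. The use of a type is a bounded nonnegative variable. Its correlation with a normalized light-tailed variable is therefore at most its \emph{mean} times a logarithm. This gives a constraint that is linear in $x_i$.

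There are two obstacles. First, the covariance of the noise depends on the policy. But a random basis vector with mean $\rho$ has covariance $\mathrm{diag}(\rho)-\rho\rho^\top$. Fairness fixes the first term on average, and the second lies in the range of $Q$ and can be absorbed into $W$. Second, the policy may select a group in bursts, which makes the noise heavy-tailed. We therefore merge the small groups, and stop recording the noise of a group once its quota for the window is full.

\begin{lemma}[\bf From the program to a policy]\label{lem:policy}
Starting from any feasible solution of Program~\ref{prog}, Steps 2--7 define a policy with expected utility at least $n\,w^\top x-\delta/4$ that satisfies the last two claims of Theorem~\ref{thm:main}.
\end{lemma}

The policy answers each surprise gradually. Its cumulative response moves through $W^0,W^1,\dots$, which cost more to apply and are more accurate. Constraint~\eqref{eq:cap} allows these responses to exceed the available probability by a logarithmic factor. We recover this factor by slowing down: over $\kappa$ times as many rounds, there is $\kappa$ times as much room to correct, but only $\sqrt\kappa$ times as much noise. Since the corrections have mean zero, they cost no utility. The backlog carries over the rare corrections that do not fit, and this keeps $n$ out of the bounds.

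\section{Proofs}\label{sec:proofs}

For any policy, let $\cF_s$ be the $\sigma$-field generated by the slates, coin tosses, selections, and \emph{complete} records of rounds $1,\dots,s$. Let $x^s\in P$ be the distribution of $i_s$ given $\cF_{s-1}$. For Algorithm~1 this agrees with Step~5. Given $\cF_{s-1}$, the group $z_s$ has distribution $Qx^s$.

\subsection{Proof of Lemma~\ref{lem:relax}}

Fix a $V$-fair policy, and let $x=\frac1n\sum_s\E[x^s]\in P$. The expected utility of the policy is $n\,w^\top x$. Since $n(Qx-t)=\E[X_n]$, we have $|(Qx-t)_\ell|\le V_\ell/n$. This proves~\eqref{eq:mean}.

\subsubsection{The unobserved noise}

Condition on everything that the selector has seen and done by the end of round $k$. Its selections depend on the records only through the signals shown. So $z_1,\dots,z_k$ are conditionally independent, and $z_s$ has distribution $q_s^{(k-s)}$. Hence, for each $\ell$,
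\[
F_k:=\sum_{s\le k}\sum_i\E[x^s_i]\,v_{i\ell}(k-s)\le\E[X_{k\ell}^2]\le V_\ell^2 .
\]
By Jensen's inequality, $v_{i\ell}$ is nonincreasing. Thus $c_{i\ell}\le\sum_{\tau=0}^{n-s}v_{i\ell}(\tau)+n\,v_{i\ell}(n-s)$ for every $s\in[n]$. Multiplying by $\E[x_i^s]/n$ and summing over $s$ and $i$ gives
\[
\sum_ix_ic_{i\ell}\le\frac1n\sum_{k\le n}F_k+F_n\le2V_\ell^2 .
\]

\subsubsection{The matrices}

Fix $T=2^j\le\min(n,T^\star)$. We construct $W=W^j$. Let
\[
\Gamma=\{\ell:Tt_\ell\ge4V_\ell\},\qquad C_0=[p]\setminus\Gamma,\qquad S=\sum\nolimits_{\ell\in\Gamma}V_\ell .
\]
Every $\theta\in\Theta$ sums to one, so
\begin{equation}\label{eq:theta}
T\theta_\ell\le Tt_\ell+2V_\ell\qquad\text{and}\qquad T\theta(C_0)\le Tt(C_0)+2S .
\end{equation}
In particular, $\nrm{e_\ell}{T}\le\sqrt{6V_\ell}$ for $\ell\in C_0$.

If $\Gamma$ is empty, take $W=x\one^\top$. Then~\eqref{eq:slate} holds and $\nrm{W_i}{T}=\sqrt T x_i$. Row $\ell$ of $I-QW$ has norm at most $\sqrt{6V_\ell}+\sqrt T(Qx)_\ell\le2\sqrt{6V_\ell}$, as required. From now on, assume that $\Gamma$ is nonempty.

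\paragraph{Step 1: Classes.}
Let $\cC$ consist of the singletons $\{\ell\}$ for $\ell\in\Gamma$, together with $C_0$ if $Tt(C_0)\ge4S$. For $C\in\cC$, let $B_C=\lceil Tt(C)\rceil\ge4$. For $a\in\R^{\cC}$, let $|a|_B^2=\sum_CB_Ca_C^2$.

Extend $a\in\R^\cC$ to $\widehat a\in\R^p$ as follows. If $\ell\in C\in\cC$, set $\widehat a_\ell=a_C$. If $C_0\notin\cC$, set $\widehat a_\ell=\sum_{g\in\Gamma}(V_g/S)\,a_{\{g\}}$ for $\ell\in C_0$. This map is linear and preserves constant vectors. Moreover,
\begin{equation}\label{eq:ext}
\nrm{\widehat a}{T}\le2|a|_B .
\end{equation}
Indeed, $\|\widehat a\|_\infty\le|a|_B/2$. By~\eqref{eq:theta}, the classes in $\cC$ contribute at most $\frac32|a|_B^2$ to $T\sum_\ell\theta_\ell\widehat a_\ell^2$. If $C_0\notin\cC$, then by Jensen's inequality it contributes at most $6S\sum_{g\in\Gamma}(V_g/S)a_{\{g\}}^2\le\frac32|a|_B^2$.

\paragraph{Step 2: The noise in a window.}
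Choose a window $\mathcal W$ uniformly among the first $\lfloor n/T\rfloor$ consecutive blocks of $T$ rounds, independently of the process. Include it in $\cF_0$. For the rest of this proof, all sums over $s$ range over $\mathcal W$. Let
\[
\rho_s=Qx^s,\qquad \xi_s=e_{z_s}-\rho_s,\qquad U=\sum\nolimits_sx^s,\qquad D=\sum\nolimits_s(e_{z_s}-t).
\]
Then
\begin{equation}\label{eq:balance}
D=\sum\nolimits_s\xi_s+QU-Tt .
\end{equation}
For $i\in A_r$, we have $0\le U_i\le T\pi_r$ and $\E[U_i]\le nx_i/\lfloor n/T\rfloor\le2Tx_i$.

The vector $D$ is a difference of two violations, so $\E[D_\ell^2]\le4V_\ell^2$. Since $D(C_0)=-D(\Gamma)$, we also have $\E|D(C_0)|\le2S$. Hence $\E|D(C)|\le Tt(C)/2$ for every $C\in\cC$.

Let $\chi_{sC}=1$ if fewer than $B_C$ items with group in $C$ were selected in $\mathcal W$ before round $s$, and let $\chi_{sC}=0$ otherwise. This variable is $\cF_{s-1}$-measurable. Define
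\[
\phi_C=\sum\nolimits_s\chi_{sC}\,\xi_s(C),\qquad \mu_C=\E\sum\nolimits_s\chi_{sC}\,\rho_s(C).
\]
Then $\E[\phi_C]=0$. Also $\sum_s\chi_{sC}\,\mathbb I[z_s\in C]=\min\{B_C,\,Tt(C)+D(C)\}$, and the expectation of this sum is $\mu_C$. Therefore
\begin{equation}\label{eq:mu}
\mu_C\ge Tt(C)-\E|D(C)|\ge Tt(C)/2\ge B_C/3 .
\end{equation}

We claim that for every $a$ with $|a|_B=1$, the variable $Z_a=\sum_Ca_C\phi_C$ satisfies
\begin{equation}\label{eq:Z}
\E[Z_a^2]\le1\qquad\text{and}\qquad\E[e^{Z_a}]\le e .
\end{equation}
Let $f_s=\sum_Ca_C\chi_{sC}\,\mathbb I[z_s\in C]$ and $\bar f_s=\E[f_s\mid\cF_{s-1}]$, so that $Z_a=\sum_s(f_s-\bar f_s)$. We always have $|f_s|\le1/2$ and $\sum_sf_s^2\le\sum_CB_Ca_C^2=1$. The first bound follows from the orthogonality of martingale differences. For the second, $1+\bar f_s\le e^{\bar f_s}$ gives $\E\prod_s(1+f_s)e^{-\bar f_s}\le1$. Since $1+f\ge e^{f-f^2}$ for $|f|\le1/2$, this product is at least $e^{Z_a-1}$.

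\paragraph{Step 3: Projecting on the noise.}
For a real random variable $Y$, define $\Pi(Y)\in\R^\cC$ by $\Pi(Y)_C=\E[Y\phi_C]/\mu_C$. By~\eqref{eq:mu},
\[
|\Pi(Y)|_B\le3\Big(\sum\nolimits_C\E[Y\phi_C]^2/B_C\Big)^{1/2}=3\max_{|a|_B=1}\E[YZ_a].
\]
For $Y=D_\ell$, apply the Cauchy--Schwarz inequality and~\eqref{eq:Z}. For $Y=U_i$ with $i\in A_r$, the inequality $Z_a\le L+e^{Z_a-L-1}$ and~\eqref{eq:Z} give $\E[U_iZ_a]\le L\,\E[U_i]+T\pi_re^{-L}$. Thus
\begin{equation}\label{eq:proj}
|\Pi(D_\ell)|_B\le6V_\ell,\qquad|\Pi(U_i)|_B\le6LTx_i+3T\pi_re^{-L}.
\end{equation}

Next, define nonnegative vectors $g_i,\nu_\ell\in\R^\cC$ by
\[
g_{iC}=\frac1{\mu_C}\E\sum\nolimits_s\chi_{sC}\,\rho_s(C)\,x^s_i,\qquad
\nu_{\ell C}=\frac{\mathbb I[\ell\in C]}{\mu_C}\E\sum\nolimits_s\chi_{sC}\,\rho_{s\ell}.
\]
The classes are disjoint and $\sqrt{B_C}/\mu_C\le3/2$, so
\begin{equation}\label{eq:g}
|g_i|_B\le\sum\nolimits_C\sqrt{B_C}\,g_{iC}\le\tfrac32\E[U_i]\le3Tx_i .
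\end{equation}
We have $\E[\xi_{s\ell}\,\xi_s(C)\mid\cF_{s-1}]=\mathbb I[\ell\in C]\rho_{s\ell}-\rho_{s\ell}\rho_s(C)$ and $\rho_{s\ell}=\sum_iq_{i\ell}x_i^s$. By orthogonality, $\Pi(\sum_s\xi_{s\ell})=\nu_\ell-\sum_iq_{i\ell}g_i$. Applying $\Pi$ to coordinate $\ell$ of~\eqref{eq:balance} now gives the key identity
\begin{equation}\label{eq:key}
\sum\nolimits_iq_{i\ell}\big(g_i-\Pi(U_i)\big)=\nu_\ell-\Pi(D_\ell).
\end{equation}

\paragraph{Step 4: The matrix.}
Let $W_i$ be the extension of $g_i-\Pi(U_i)$. The sum $\sum_{i\in A_r}g_i$ is the constant vector $\pi_r$. The sum $\sum_{i\in A_r}U_i$ is deterministic, so its image under $\Pi$ is zero. This proves~\eqref{eq:slate}. By~\eqref{eq:ext}, \eqref{eq:proj}, and~\eqref{eq:g}, for $i\in A_r$,
\begin{equation}\label{eq:almost}
\nrm{W_i}{T}\le13LT\max\{x_i,\pi_re^{-L}\}.
\end{equation}
By~\eqref{eq:key}, \eqref{eq:ext}, and~\eqref{eq:proj}, we have $\nrm{(I-QW)_\ell}{T}\le\nrm{e_\ell-\widehat\nu_\ell}{T}+12V_\ell$. We bound the first term in two cases.
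\begin{itemize}
\item Let $\ell\in\Gamma$. If $C_0\in\cC$, then $\widehat\nu_\ell=e_\ell$. Otherwise, $\widehat\nu_\ell-e_\ell$ equals $V_\ell/S$ on $C_0$ and zero elsewhere. By~\eqref{eq:theta}, its norm is at most $(V_\ell/S)\sqrt{6S}\le\sqrt6\,V_\ell$.
\item Let $\ell\in C_0$. If $C_0\notin\cC$, then $\nu_\ell=0$. Otherwise, its only possibly nonzero entry is $\nu_{\ell C_0}\le1$, and
\[
|\nu_\ell|_B^2\le3\mu_{C_0}\nu_{\ell C_0}\le3(Tt_\ell+\E[D_\ell])\le18V_\ell.
\]
In both situations, $\nrm{e_\ell-\widehat\nu_\ell}{T}\le\sqrt{6V_\ell}+2\sqrt{18V_\ell}\le11V_\ell$.
\end{itemize}
Hence $\nrm{(I-QW)_\ell}{T}\le23V_\ell$ for all $\ell$.

\paragraph{Step 5: Rare types.}
Call $i\in A_r$ \emph{rare} if $x_i<\pi_re^{-L}$. Each slate contains a type $i^\star$ with $x_{i^\star}\ge\pi_r/m$, and this type is not rare. Add the rows of the rare types of the slate to row $i^\star$, and then set them to zero. This preserves~\eqref{eq:slate}.

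By~\eqref{eq:almost}, the rows moved within $A_r$ have total norm at most $13LTm\pi_re^{-L}\le\pi_r/m$. Here we used $L,T,m\le\Lambda$ and $e^L\ge\Lambda^{100}$. So the norm of row $i^\star$ grows by at most $x_{i^\star}$, and each row of $QW$ changes by at most $1$ in norm. This gives~\eqref{eq:cap} and~\eqref{eq:res} with the constants $14$ and $24$. \qed

\subsection{Proof of Lemma~\ref{lem:policy}}

We use Freedman's inequality~\cite{Fre75} in the following form. If martingale differences $Z_s$ satisfy $|Z_s|\le M$, and their conditional variances always sum to at most $\sigma^2$, then for $y>0$,
\[
\Pr\Big[\Big|\sum\nolimits_sZ_s\Big|\ge y\Big]\le2\exp\Big(-\frac{y^2}{2\sigma^2+2My/3}\Big).
\]

\subsubsection{The response}

Suppose first that Step~2 applies. Write $T=T^\star\le n$, $R=I-QW^J$, and $|a|_t^2=\sum_\ell t_\ell a_\ell^2$. Since $nt_\ell\ge Tt_\ell\ge10^4V_\ell^2$, every $\theta\in\Theta$ satisfies $\theta\le2t$. It follows that $\sqrt T|a|_t\le\nrm{a}{T}\le\sqrt{2T}|a|_t$. By~\eqref{eq:res}, every row vector $a$ satisfies
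\[
|aR|_t\le\sum_\ell|a_\ell|\frac{25V_\ell}{\sqrt T}\le25\,|a|_t\Big(\sum_\ell\frac{V_\ell^2}{Tt_\ell}\Big)^{1/2}\le\frac{|a|_t}{4}.
\]
So $QW^J$ is invertible, and Step~2 multiplies the norm of each row of $W^J$ by at most $4\sqrt2/3<2$. It preserves~\eqref{eq:slate} because $\one^\top QW^J=\one^\top$. Afterwards $QW^J=I$.

Thus, in all cases, \eqref{eq:slate}--\eqref{eq:res} hold after Step~2 with $40$ in place of $20$. The vectors $u_k$ and $b_k$ sum to zero on each slate, and they vanish wherever $x$ does. Hence $x^k\in P$ and
\begin{equation}\label{eq:2x}
0\le x^k\le2x,
\end{equation}
so the policy is well defined.

Let \emph{segment} $0$ consist of the integers in $[0,\kappa]$, and let segment $j\in[J]$ consist of the integers in $(\kappa2^{j-1},\kappa2^j]$. Call a sequence $a_0,a_1,\ldots\in\R^p$ \emph{$\alpha$-bounded} if
\begin{itemize}[itemsep=0pt]
\item $\nrm{a_h}{2^j}\le\alpha$ for every $j$ and every $h$ in segment $j$,
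\item $a_h=0$ for $h>\kappa2^J$, and
\item $\sum_{h\ge1}\|a_h-a_{h-1}\|_\infty\le L\alpha$.
\end{itemize}
Consider the following two sequences, both set to zero for $h>\kappa2^J$:
\begin{align}
a_0=0,\quad a_h&=(G(h)-G(h-1))_i&&\text{is $(160Lx_i/\kappa)$-bounded},\label{eq:seq1}\\
a_h&=(I-QG(h))_\ell&&\text{is $(36V_\ell)$-bounded}.\label{eq:seq2}
\end{align}
The norm bounds follow from~\eqref{eq:cap} (with $40$), from~\eqref{eq:res}, and from $\nrm{a}{2T}\le\sqrt2\nrm{a}{T}$. For segment $0$ we also use $\nrm{G(0)_i}{1}=x_i$ and $\nrm{(I-QG(0))_\ell}{1}\le1$. The first sequence is piecewise constant and the second is piecewise affine, so each has total variation at most $2(J+2)\alpha\le L\alpha$.

Setting the sequences to zero for $h>\kappa2^J$ changes nothing in the algorithm. If $2^J=T^\star$, they already vanish there. Otherwise $\kappa2^J>n$, and such values of $h$ never occur.

\subsubsection{Concentration}

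Let $K=\kappa2^J+d+1$. By~\eqref{eq:L}, we have $\kappa\le\Lambda^5/2$ and $K\le\Lambda^6$. For $s\le0$, let $\cF_s$ be trivial.

\begin{lemma}\label{lem:conc}
Let $(a_h)$ be $\alpha$-bounded, let $k\in[n]$, and let $Z=\sum_{s\le k}\langle a_{k-s},\zeta_s\rangle$. Then $\E[Z]=0$, $\E[Z^2]\le2\kappa L\alpha^2$, $|Z|\le2KL\alpha$, and
\[
\Pr\big[\,|Z|>4L\sqrt\kappa\,\alpha\ \big|\ \cF_{k-K}\big]\le2e^{-2L}.
\]
\end{lemma}

\begin{proof}
We group the surprises by item. Let $\eta_{s,0}=q_{i_s}-Qx^s$, and let $\eta_{s,\tau}=q_s^{(\tau)}-q_s^{(\tau-1)}$ for $\tau\ge1$. Then $\zeta_k=\sum_{s\le k}\eta_{s,k-s}$. So $Z=\sum_{s\le k}Z_s$, where
\[
Z_s=\sum_{\tau=0}^{k-s}\langle a_{k-s-\tau},\eta_{s,\tau}\rangle .
\]
The variable $Z_s$ is $\cF_s$-measurable. It is zero for $s\le k-K$, because $\eta_{s,\tau}=0$ for $\tau>d$. Given $\cF_{s-1}$, the vectors $Qx^s,q_s^{(0)},q_s^{(1)},\dots$ form a martingale in $\Delta^p$. Hence $\E[Z_s\mid\cF_{s-1}]=0$, and summation by parts gives $|Z_s|\le2\alpha+L\alpha\le2L\alpha$.

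For $a\in\R^p$, let $S_0(a)=\sum_ix_i\langle a,q_i\rangle^2$. For $\tau\ge1$, let $S_\tau(a)=\sum_ix_i\,\E[\langle a,\eta_{s,\tau}\rangle^2\mid i_s=i]$, which does not depend on $s$. By orthogonality and Jensen's inequality,
\[
\sum_{\tau\ge0}S_\tau(a)=\sum_ix_i\,\E\big[\langle a,q_s^{(d)}\rangle^2\,\big|\,i_s=i\big]\le\sum_\ell(Qx)_\ell\,a_\ell^2 .
\]
By orthogonality and~\eqref{eq:2x}, $\E[Z_s^2\mid\cF_{s-1}]\le2\sum_\tau S_\tau(a_{k-s-\tau})$. When we sum over $s$, each pair $(\tau,h)$ with $h=k-s-\tau$ occurs at most once. Since $Qx\in\Theta$,
\[
\sum_s\E[Z_s^2\mid\cF_{s-1}]\le2\sum_h\sum_\ell(Qx)_\ell\,a_{h\ell}^2\le2\Big(\kappa+1+\frac{J\kappa}{2}\Big)\alpha^2\le2\kappa L\alpha^2 .
\]
This proves the first three claims. For the last, apply Freedman's inequality conditionally on $\cF_{k-K}$, with $y=4L\sqrt\kappa\,\alpha$. The denominator in the exponent is at most $8\kappa L\alpha^2$.
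\end{proof}

\subsubsection{The backlog}

\begin{lemma}\label{lem:backlog}
For every $k\in[n]$, we have $\E[u_k]=0$ and $\E|b_k|_x^2\le(\delta/4)^2$.
\end{lemma}

\begin{proof}
Call round $k$ \emph{bad} if $|u_k|_x>1/2$. Apply Lemma~\ref{lem:conc} to~\eqref{eq:seq1} for each $i$, noting that $4L\sqrt\kappa\cdot160L/\kappa=1/2$. We get $\E[u_k]=0$ and $|u_k|_x\le K$. We also get that round $k$ is bad with probability at most $\varepsilon=2me^{-2L}$, given $\cF_{k-K}$. Consequently, any $j$ fixed rounds that are pairwise at least $K$ apart are all bad with probability at most $\varepsilon^j$.

Step~5 gives the queueing recursion $|b_k|_x\le\max\{0,|b_{k-1}|_x+|u_k|_x-1\}$. Unrolling it,
\[
|b_k|_x\le\max_{0\le M\le k}\ \sum_{s=k-M+1}^{k}(|u_s|_x-1).
\]
The sum for a given $M$ is at most $MK$. If it is positive, then more than $M/(2K)$ of its rounds are bad. In that case, at least $j=\lceil M/(2K^2)\rceil$ bad rounds lie in one residue class modulo $K$. This has probability at most $\binom Mj\varepsilon^j\le(6K^2\varepsilon)^j$. Each $j$ corresponds to at most $2K^2$ values of $M$, so
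\[
\E|b_k|_x^2\le\sum_{j\ge1}2K^2(2K^3j)^2(6K^2\varepsilon)^j\le96K^{10}\varepsilon\le\Lambda^{-2}\le(\delta/4)^2 .
\]
Here we used $K\le\Lambda^6$ and $\varepsilon\le2\Lambda^{-199}$.
\end{proof}

\subsubsection{Utility and fairness}

By Step~5, $\sum_{s\le k}x^s=kx+\sum_{s\le k}u_s-b_k$. Since $\sum_ix_i=1$, both $|w^\top b_k|$ and $|(Qb_k)_\ell|$ are at most $|b_k|_x$. By Lemma~\ref{lem:backlog}, the expected utility is
\[
n\,w^\top x-\E[w^\top b_n]\ge n\,w^\top x-\delta/4 .
\]

The coordinates of each $\zeta_s$ sum to zero, so $G(0)\zeta_s=0$. Therefore $\sum_{s\le k}u_s=-\sum_{s\le k}G(k-s)\zeta_s$. Also $\sum_{s\le k}q_s^{(k-s)}=\sum_{s\le k}(Qx^s+\zeta_s)$. Combining these identities gives
\begin{equation}\label{eq:final}
X_k=k(Qx-t)-Qb_k+\sum_{s\le k}\big(I-QG(k-s)\big)\zeta_s+\sum_{s\le k}\big(e_{z_s}-q_s^{(k-s)}\big).
\end{equation}
We bound coordinate $\ell$ of each term in absolute value.
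\begin{itemize}
\item The first term is at most $2V_\ell$, by~\eqref{eq:mean}.
\item The second has second moment at most $(\delta/4)^2$. With probability at least $1-\delta/4$, it is at most $1$ for all $\ell$ simultaneously.
\item By~\eqref{eq:seq2} and Lemma~\ref{lem:conc}, the third has second moment $O(L^5V_\ell^2)$. It exceeds $144L\sqrt\kappa\,V_\ell=O(L^3V_\ell)$ with probability at most $2e^{-2L}$.
\item The fourth is a sum of martingale differences bounded by $1$. By~\eqref{eq:2x} and~\eqref{eq:hidden}, their conditional variances sum to $\sum_{s\le k}\sum_ix^s_iv_{i\ell}(k-s)\le6V_\ell^2$. By Freedman's inequality, it exceeds $6LV_\ell$ with probability at most $2e^{-2L}$.
\end{itemize}
The second-moment bounds show that the policy is $(CL^{5/2}V)$-fair. The tail bounds give the last claim of Theorem~\ref{thm:main}, since $\delta/4+4pe^{-2L}\le\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

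\paragraph{Correctness.}
By Lemma~\ref{lem:relax}, Program~\ref{prog} is feasible, and Step~1 finds a solution of value at least $\OPT(V)-\delta/2$. Lemma~\ref{lem:policy} then gives all three claims.

\paragraph{Run time.}
The program has $O(mpL)$ variables and a bounded convex feasible region. It has an efficient separation oracle, because $\nrm{a}{T}^2$ is computed by maximizing a linear function over $\Theta$.

Take a solution from Lemma~\ref{lem:relax}, and mix $x$, with weight $1/(4n)$, with the point of $P$ that is uniform on each slate. Because of the slack in that lemma, all the inequality constraints then hold with a margin of polynomial bit complexity. So the feasible region contains a ball, within the subspace given by the equality constraints, whose radius has polynomial bit complexity. The ellipsoid method~\cite{GLS88} therefore performs Step~1 in polynomial time.

In each round, $\zeta_k$ has at most $d+1$ nonzero terms. The matrix $G(h)-G(h-1)$ is constant on each segment for $h\ge1$. So $u_k$ is obtained from the prefix sums of the $\zeta_s$ by $J+1$ matrix--vector products. \qed

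\subsection{Proof of Corollary~\ref{cor:rr}}

Take $\delta=1/2$ and let $n_0=\gamma d+(1-\gamma)n$. Then $c_{i\ell}=n_0\,q_{i\ell}(1-q_{i\ell})$. For a common tolerance $V\le V_0$, we have $L=O(\log(pdV_0))$.

\paragraph{Upper bound.}
Let $V=V_0$ and $x=\one/p$. Then~\eqref{eq:mean} and~\eqref{eq:hidden} hold. Since $V_0\le3n/p$, every $\theta\in\Theta$ has entries at most $7/p$. Consider a scale $T=2^j\le n$.

If $T<p/\beta^2$, take $W^j=x\one^\top$. Its rows have norm $\sqrt T/p$. Since $\sqrt{T/p}\le V_0$, the rows of $I-QW^j$ have norm at most $4V_0$.

If $T\ge p/\beta^2$, take $W^j=Q^{-1}=\frac1\beta\big(I-\frac{1-\beta}{p}\one\one^\top\big)$. Its rows have norm at most $4\sqrt{T/p}/\beta\le4T/p$.

Both choices satisfy~\eqref{eq:slate}. So the program is feasible, and Lemma~\ref{lem:policy} applies.

\paragraph{Lower bound.}
Suppose that a fair policy exists for a common tolerance $V\le V_0$, and take the solution from Lemma~\ref{lem:relax}. Since $\frac1{2p}\le q_{i\ell}\le\frac34$, constraint~\eqref{eq:hidden} gives $V^2\ge n_0/(24p)$.

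Let $T=2^j$, with $0\le j\le J$, be the largest scale such that $\sqrt{T/p}\le1/(80L\beta)$. If there is none, then $1/(80L\beta)<1\le V$, and we are done. Otherwise, choose $\ell$ with $x_\ell\le1/p$. Constraint~\eqref{eq:cap} gives $|W^j_{\ell\ell}|\le20L\sqrt{T/p}\le1/(4\beta)$. Hence
\[
(I-QW^j)_{\ell\ell}=1-\frac{1-\beta}{p}-\beta W^j_{\ell\ell}\ge\frac14 ,
\]
and~\eqref{eq:res} gives $\sqrt{T/p}\le100V$. Since $\sqrt{T^\star/p}>100V$, we have $T<T^\star$. By the maximality of $T$, either $2T>n$ or $\sqrt{2T/p}>1/(80L\beta)$. Thus $V=\Omega(\min\{\sqrt{n/p},\,1/(L\beta)\})$. \qed

\section{Limitations and future work}

The algorithm needs the slate distribution, the probabilities $q_i$, and the feedback model to be known and correct. Feedback could also be used to learn them, and the best violation achievable while learning is open.

Our benchmark consists of policies that are fair on every prefix. A policy that need only be fair at the end can vary the composition of its selections over time, and we make no claim against such policies. Our relaxation also uses the fact that the groups are disjoint and have fixed proportions, because these determine the covariance of the noise. Overlapping groups, one-sided quotas, and arbitrary offline pools remain open.

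The constants in Algorithm~1 were chosen for the proof and are far too large for direct use. We have run no experiments. We also do not know whether the factor $L^{5/2}$ can be replaced by a constant.

\section{Conclusion}

For i.i.d.\ arrivals from a known finite distribution, disjoint groups, and proportional targets on every prefix, one convex program describes the tradeoff between utility and fairness under noisy protected attributes, up to logarithmic factors in the violation. It identifies two limits on fairness: the noise that has not yet been observed, and the ability of the available items to cancel observed noise at each time scale. A linear response to past surprises, with a backlog for rare overflows, nearly attains this tradeoff on every instance.

\end{document}
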